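# The Growth Factor of Sequential Nesting for Quantum Excited States

Claude

*Autonomous unpublished manuscript*

## Abstract

NestedLoRA-VMC and related penalty methods compute $K$ eigenstates with one network per state, each penalized for its overlap with the networks below it. Their optimality guarantees concern networks that represent the eigenstates exactly. We ask how accurate the fixed point is when each network only approximates its own eigenstate, and we determine the worst case. Under a penalty weight $w$ across a gap $\Delta$, an energy error can pass between two networks with the factor $w^2/(4\Delta(w-\Delta))$. For smooth ansatz classes, the exact growth factor is the largest product of these factors along a chain of states. It is attained by two-dimensional linear classes that contain the exact excited states, and it equals one precisely when every weight is twice its gap. For arbitrary classes each factor is four times larger, and no sequential objective built from energies and overlaps does better than $4^{K-1}$. Under the variance-based shift of NestedLoRA-VMC, an approximation error $\epsilon$ can become an error of order $\epsilon^{(3/4)^{K-1}}$, and this exponent is sharp.

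## 1 Introduction

Variational Monte Carlo (VMC) for a ground state is as accurate as its ansatz. If the network can come within $\epsilon$ of the ground-state energy, then so does the minimizer. Natural excited states VMC (NES-VMC) [1] keeps this property for $K$ states, because all of its networks minimize one objective.

Sequential methods give each network a different objective. In sequential nesting [2] and in the ordered penalty methods [3–6], network $k$ minimizes its energy plus a weighted overlap with networks $1,\ldots,k-1$. Jeong, Ryu, Yun and Wornell [7] build NestedLoRA-VMC on this scheme and prove that its fixed point over the whole Hilbert space consists of the ordered eigenpairs. They also introduce a per-network operator shift, which lowers each weight from roughly the magnitude of the total energy to the gap plus a multiple of the local-energy standard deviation. The shift changes the conditioning and leaves the exact fixed point in place.

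With networks of finite capacity, the weights also determine where the fixed point lies. An error in one network perturbs every later objective, and a later network can respond only in the directions that its parameterization allows. This raises a basic question: *if each network can represent its own eigenstate to within $\epsilon$, how accurate is the nested fixed point, and which weights make it most accurate?*

**Contributions.** We answer this question with matching upper and lower bounds, summarized in Table 1. For fixed weights we find the exact growth factor of the error, for every spectrum with simple low-lying levels. For smooth classes, weights equal to twice the gaps give a total error of at most about $K^2\epsilon$, and no weights improve on this by more than a factor of four. For arbitrary classes, an exact construction forces growth by $4^{K-1}$ under every penalty kernel and every adaptive choice of weights, and the weights $2\Delta$ match this bound. Finally, we find the exact order of accuracy of the shift of [7]: in the worst case, each additional state raises the error to the power $3/4$.

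**Organization.** Section 2 defines the model and reviews earlier error bounds. Section 3 states the three theorems, Section 4 applies them to weight rules in use, and Section 5 concludes. The appendices contain the proofs.

## 2 Preliminaries

Let $H$ be self-adjoint and bounded below on a real Hilbert space, as the molecular Hamiltonian is. Its lowest eigenvalues are $E_1<\cdots<E_K$, with $K\ge2$ and orthonormal eigenfunctions $\varphi_{1:K}$. For some $\gamma>0$, consecutive eigenvalues differ by at least $\gamma$, and $H\ge E_K+\gamma$ on the orthogonal complement of $\varphi_{1:K}$. This complement is nonzero and may carry continuous spectrum. We fix a unit vector $\varphi_{K+1}\in D(H)$ in it and set $E_{K+1}=\langle\varphi_{K+1},H\varphi_{K+1}\rangle$. Degenerate levels are discussed in Appendix A.3.

We write $\Delta_{k\ell}=E_k-E_\ell$ and $[f]=f/\|f\|$. The form domain $\mathcal Q$ has the norm $\|f\|_{\mathcal Q}^2=\langle f,(H-E_1+1)f\rangle$, and $P_k^+$ is the projection onto the orthogonal complement of $\varphi_{1:k}$.

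### 2.1 Sequential nesting with restricted networks

The *class* $\mathcal M_k\subset\mathcal Q$ is the set of normalized functions that network $k$ can represent, taken up to sign. A *nested fixed point* is a sequence $q_{1:K}$ in which each $q_k$ minimizes
$$
L_k(q)=\langle q,Hq\rangle+\sum_{\ell<k}w_{k\ell}\langle q_\ell,q\rangle^2 \tag{1}
$$
over $\mathcal M_k$. We write $e_k=\langle q_k,Hq_k\rangle$ and assume that the *margins* $m_{k\ell}=w_{k\ell}-\Delta_{k\ell}$ are positive.

NestedLoRA has this form when $E_K<0$. Eliminating the scale parameter from its order-$k$ objective leaves (1) with the weights
$$
w_{k\ell}=\lambda_\ell,\qquad \lambda_\ell=-e_\ell-\sum_{j<\ell}\lambda_j\langle q_j,q_\ell\rangle^2, \tag{2}
$$
which is the analytic eigenvalue update of [7].

**Accuracy of a class.** For $f\in\mathcal Q$, let
$$
|f|_k^2=\langle f,(H-E_k)f\rangle+\sum_{\ell<k}w_{k\ell}\langle\varphi_\ell,f\rangle^2 .
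$$
For a unit vector, this is the excess of $L_k$ over $E_k$ when the lower networks are exact. We call $\mathcal M_k$ *$\epsilon_k$-accurate* if it contains some $q$ with $|q|_k^2\le\epsilon_k$. For $k=1$ this is the ground-state energy error. In general, $|e_k-E_k|\le\max(1,\max_\ell\Delta_{k\ell}/m_{k\ell})\,|q_k|_k^2$.

**Accuracy of the output.** Let $\mathsf S$ and $\mathsf H$ be the overlap and energy matrices of $q_{1:K}$. The *subspace error* is
$$
\mathcal D_K=\operatorname{tr}(\mathsf S^{-1}\mathsf H)-\sum_{k\le K}E_k .
$$
This is the total energy error that remains after diagonalizing $H$ in the span of the networks. NES-VMC minimizes it, and so achieves $\mathcal D_K\le(1+o(1))\sum_k\epsilon_k$ (Lemma A.2).

**Smooth classes.** A class is *linear* if it is the unit sphere of a subspace. More generally, $\mathcal M_k$ is *$\rho$-smooth* if the following holds. Whenever it contains $[\varphi_k+a]$ and $[\varphi_k+b]$, with $a,b\perp\varphi_k$ of $\mathcal Q$-norm at most $1/\rho$, it contains a curve $[\varphi_k+a(t)]$, $0\le t\le1$, with $a(t)\perp\varphi_k$, $a(0)=a$ and
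$$
\|a'(0)-(b-a)\|_{\mathcal Q}\le\rho\,\|b-a\|_{\mathcal Q}^2 .
$$
This is a local form of Federer's condition of positive reach [8]. Linear classes satisfy it for every $\rho$, and compact $C^2$ submanifolds satisfy it for some $\rho$.

### 2.2 Prior works on error propagation

**(1) One deflation step.** Higgott, Wang and Brierley [3] consider a ground state of infidelity $\epsilon_0$. They show that the minimum of $L_2$ over the whole space lies, to first order, between $E_2-(w\Delta/m)\epsilon_0$ and $E_2+w\epsilon_0$. Lee et al. [9] give a related perturbative estimate. The length of this interval is our one-step factor for arbitrary classes times $\Delta\epsilon_0$, so that factor is implicit in [3]. The simulations in [3] also show errors accumulating in higher states, which their analysis does not cover.

**(2) Many deflation steps.** Liao et al. [10] bound the error of inexact Hotelling deflation from above by a quantity exponential in $K$. Jambulapati et al. [11] analyze deflation by projection. Both assume that each step accurately solves the *already perturbed* problem. That assumption does not follow from the ability of a network to represent the true eigenstate, which is all that we assume. Our statement is thus an analogue of Céa's lemma [12]. A loss of $2^n$ relative to best approximation is known for greedy reduced bases [13], a different sequential method.

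**(3) Choice of weights.** Wheeler, Kleiner and Wagner [14] derive thresholds above which the exact eigenstates are optimal, and observe that optimization is unreliable just above them. Gautam and Subedi [15] also advise a margin above the threshold. Szabó et al. [6] scale the weights with running gap estimates, using a factor of $4$ by default and $2$ on lithium and beryllium. To our knowledge, no earlier result identifies the weights that minimize the propagated approximation error.

## 3 Main results: the growth factor

**Table 1.** Worst-case subspace error, to leading order as $\epsilon\to0$, when the first class has energy error $\epsilon$ and every other class contains its exact eigenstate.

| Method | Smooth classes | Arbitrary classes |
|---|---|---|
| NES-VMC | $\epsilon$ | $\epsilon$ |
| Weights $2\Delta_{k\ell}$ | $\epsilon$ | $4^{K-1}\epsilon$ |
| Weights $4\Delta_{k\ell}$ | $(4/3)^{K-1}\epsilon$ | $(16/3)^{K-1}\epsilon$ |
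| NestedLoRA without shift | at least $\epsilon\prod_{k=2}^K\frac{\lvert E_k\rvert}{4\Delta_{k,k-1}}$ | at least $\epsilon\prod_{k=2}^K\frac{\lvert E_k\rvert}{\Delta_{k,k-1}}$ |
| Variance-based shift | $\Theta\bigl(\epsilon^{(3/4)^{K-1}}\bigr)$ | $\Theta\bigl(\epsilon^{(3/4)^{K-1}}\bigr)$ |

### 3.1 Fixed weights

Three levels $\ell<k<n$ show the mechanism. Suppose that $q_\ell\approx\varphi_\ell+x\varphi_k$, with energy error $\Delta_{k\ell}x^2$. To second order and up to a constant, the objective of $q\approx\varphi_k+y\varphi_\ell+z\varphi_n$ is
$$
m_{k\ell}\,y^2+2w_{k\ell}\,xy+\Delta_{nk}\,z^2 .
$$
A network that controls $y$ and $z$ separately chooses $z=0$, and the error stops there. If the class instead ties them by $\sqrt{\Delta_{nk}}\,z=-\sqrt{m_{k\ell}}\,y$, the minimizer has $\Delta_{nk}z^2=A_{k\ell}\,\Delta_{k\ell}x^2$, where
$$
A_{k\ell}=\frac{w_{k\ell}^2}{4\Delta_{k\ell}m_{k\ell}}=1+\frac{(w_{k\ell}-2\Delta_{k\ell})^2}{4\Delta_{k\ell}m_{k\ell}} . \tag{3}
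$$
Network $n$ then faces the same situation. Our first theorem shows that such chains are the worst case.

Set $\kappa=1$ if all classes are $\rho$-smooth, and $\kappa=4$ for arbitrary classes. Define the *growth factors* and the error bounds
$$
\Gamma_{jk}=\max_{j=k_0<k_1<\cdots<k_p=k}\ \prod_{i=1}^p\kappa A_{k_ik_{i-1}},\qquad \Gamma_{kk}=1,\qquad B_k=\sum_{j\le k}\sqrt{\Gamma_{jk}\,\epsilon_j}.
$$
Let $\Lambda\ge2$ be an upper bound for $K$, $|E_1|$, $|E_K|$, $1/\gamma$, all $w_{k\ell}$ and $1/m_{k\ell}$, and also for $\rho$ when $\kappa=1$.

**Theorem 1 (Exact growth factor).** *There is a constant $C\le\Lambda^{O(1)}$, with an absolute exponent, such that the following hold whenever $B_K\le1/C$.*

*(a) If each $\mathcal M_k$ is $\epsilon_k$-accurate, then every nested fixed point satisfies*
$$
|q_k|_k\le3B_k\quad(k\le K),\qquad \mathcal D_K\le B_K^2+CB_K^{5/2}.
$$

*(b) Suppose that only $\epsilon_j$ is nonzero, so that $B_K^2=\Gamma_{jK}\epsilon_j$. There are classes with these accuracies, linear if $\kappa=1$, for which a nested fixed point exists and every one satisfies $\mathcal D_K\ge B_K^2-CB_K^{5/2}$.*

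*(c) Suppose that $\kappa=1$ and all $\epsilon_k=\epsilon$. There are $\epsilon$-accurate linear classes for which a nested fixed point exists and every one satisfies $\mathcal D_K\ge\frac14(K+1)^2\epsilon-CB_K^{5/2}$.*

In (b), all classes but one contain their exact eigenstates, and for $j<K$ NES-VMC reaches $\mathcal D_K=0$ on the same classes. Since $C$ is polynomial, an exponential growth factor turns an exponentially small approximation error into an error of inverse polynomial size.

### 3.2 A barrier for every sequential penalty

For arbitrary classes, Theorem 1 gives $\Gamma_{1K}\ge4^{K-1}$ for all weights. Other penalties do not help, because an eigenstate has a competitor with the same overlaps and a lower energy.

**Theorem 2 (The factor four is unavoidable).** *Let $0<\epsilon<\gamma$. There are linearly independent unit vectors $q_{1:K}$ with $\langle q_1,Hq_1\rangle=E_1+\epsilon$ such that, for every $k\ge2$,*
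$$
\langle q_k,Hq_k\rangle<E_k,\qquad \langle q_\ell,q_k\rangle=\langle q_\ell,\varphi_k\rangle\quad(\ell<k),
$$
*and*
$$
\mathcal D_K\ge\Bigl(\frac1{4^{K-1}\epsilon}+\frac1{3\gamma}\Bigr)^{-1}.
$$

Take $\mathcal M_1=\{q_1\}$ and $\mathcal M_k=\{\varphi_k,q_k\}$. Consider any sequential objective that depends on a candidate only through its energy and its absolute overlaps with the lower networks, and that increases strictly with the energy. It selects $q_k$ at every step. This includes the divergent kernel of [5] and weights adapted in any manner. The bound has no remainder term, and the growth continues until the error is comparable to the gap. By Theorem 1(a), the quadratic penalty with $w_{k\ell}=2\Delta_{k\ell}$ has the smallest growth factor in this whole family.

### 3.3 The variance-based shift

NestedLoRA-VMC lets the margin depend on the network being trained. Let $\sigma(q)=\|(H-\langle q,Hq\rangle)q\|$ be the standard deviation of the local energy, taken here without clipping. The weights of [7] are
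$$
w_{k\ell}=\max\{\lambda_\ell+E_{\mathrm{ref},k}\,u_\ell,\ w_0\},\qquad E_{\mathrm{ref},k}=-\lambda_k+c\,\sigma(q_k), \tag{4}
$$
where $\lambda$ is given by (2) and $u_\ell=1-\sum_{j<\ell}u_j\langle q_j,q_\ell\rangle^2$. The implementation uses $c=5$ and $w_0=1$ mHa. We call $q_{1:K}$ *self-consistent* if it is a nested fixed point for the weights (4), evaluated at $q_{1:K}$ and then held fixed.

As the networks improve, the margin shrinks and the factor (3) diverges. This lowers the order of accuracy.

**Theorem 3 (Exact order of accuracy).** *Let $E_K<0$, $c>0$ and $0\le w_0<\gamma$.*

*(a) Suppose that $\sigma\le\bar\sigma$ on every class and that each $\mathcal M_k$ contains some $q$ with $\|q-\varphi_k\|_{\mathcal Q}^2\le\epsilon$. For small $\epsilon$, every self-consistent fixed point satisfies*
$$
\mathcal D_K\le C\epsilon^{(3/4)^{K-1}},\qquad |e_k-E_k|\le C\epsilon^{\frac23(3/4)^{k-1}} .
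$$

*(b) For small $\epsilon$ there are linear classes that satisfy these hypotheses, with $\bar\sigma$ independent of $\epsilon$ and $\varphi_k\in\mathcal M_k$ for all $k\ge2$, for which a self-consistent fixed point exists and every one satisfies*
$$
\mathcal D_K\ge C^{-1}\epsilon^{(3/4)^{K-1}},\qquad e_k\le E_k-C^{-1}\epsilon^{\frac23(3/4)^{k-1}}\quad(2\le k\le K).
$$
*Here $C$ and the threshold for $\epsilon$ depend only on $H$, $K$, $c$, $w_0$ and $\bar\sigma$.*

Already the first excited energy can lie below its exact value by order $\sqrt\epsilon$. At $K=10$, the exponent of the subspace error is about $0.075$.

## 4 Consequences for weight rules

Throughout this section the classes are smooth, so $\kappa=1$.

**Twice the gap.** Every pair $\ell<k$ is a link of some chain from $1$ to $K$. By (3), $\Gamma_{1K}=1$ therefore holds if and only if $w_{k\ell}=2\Delta_{k\ell}$ for all pairs. Then $\epsilon$-accurate classes give $\mathcal D_K\le(1+o(1))K^2\epsilon$, which is within a factor of four of the best possible by Theorem 1(c).

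Rough estimates of the gaps suffice. The weight $2\Delta(1+\delta)$ has $A=1+\delta^2/(1+2\delta)$, so relative errors $|\delta|\le\min(\frac14,K^{-1/2})$ keep every growth factor below $e^2$.

**One shift per network.** A shift gives network $k$ the same margin $m_k$ toward all lower levels, so it cannot equal every gap. Suppose that the consecutive gaps are nonincreasing, as in an equally spaced or Rydberg series. Then every choice of the margins $m_k$ has
$$
\Gamma_{1K}\ge(9/8)^{\lfloor(K-1)/4\rfloor}.
$$
Indeed, $A_{k\ell}\ge9/8$ unless $\frac12<m_k/\Delta_{k\ell}<2$. Since $\Delta_{k,k-4}\ge4\Delta_{k,k-1}$, at least one of $A_{k,k-1}$ and $A_{k,k-4}$ is at least $9/8$. Following such links downward from $K$ gives the bound.

**First-row atoms.** The energies reported in [7] give the size of these factors. For the ${}^1D$ and ${}^1S$ levels of carbon, $\Delta=52.2$ mHa. The unshifted weight of $37.8$ Ha gives $A\approx181$, and a margin of $0.87$ Ha gives $A\approx4.7$. At that margin, the shift greatly reduces error propagation. For lithium with the unshifted weights $-E_\ell$, the chain $2s,2p,3s,3p,3d$ has factors of about $28$, $33$, $109$ and $1100$, with a product near $10^8$. Appendix A.3 shows that the lower bound applies to such chains through degenerate levels.

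## 5 Conclusion

All weights above the gaps give sequential nesting the same exact fixed point, but their worst-case approximation errors differ by factors exponential in $K$. Weights equal to twice the gaps minimize the growth factor for smooth classes and for arbitrary ones. For NestedLoRA-VMC, this suggests replacing the margin $c\,\sigma(q_k)$ by an estimate of $\Delta_{k\ell}$ for each pair of distinct levels, which needs no additional Laplacians.

**Limitations.** The results describe global minimizers with exact expectations, so they omit sampling noise, clipping and the training dynamics. The lower bounds use classes built for the purpose. We do not claim that a Psiformer attains them, and the accuracy reported in [7] is far better than these worst cases would allow. Theorem 3 concerns the limit of small error, and its lower bound uses classes whose variance vanishes in that limit. When the variance stays bounded away from zero, the relevant statement is Theorem 1(a) with the final weights.

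## Appendix A: The growth factor for fixed weights

In this appendix, $C$ and all implied constants are bounded by an absolute power of $\Lambda$. They do not accumulate in the induction over $k$, whose hypothesis contains only the numerical constant $3$.

Let $(\cdot,\cdot)_k$ be the bilinear form of $|\cdot|_k^2$. It acts as $m_{k\ell}$ on $\varphi_\ell$ for $\ell<k$, as zero on $\varphi_k$, and as $H-E_k\ge\gamma$ on the range of $P_k^+$. On $\varphi_k^\perp$ it is thus an inner product for which $P_k^+$ is orthogonal, and its norm agrees with $\|\cdot\|_{\mathcal Q}$ up to a factor $C$. Whenever we write $q_\ell=[\varphi_\ell+a_\ell]$, we take $a_\ell\perp\varphi_\ell$ and put
$$
a_{\ell n}=\langle a_\ell,\varphi_n\rangle,\qquad z_\ell=\langle P_K^+a_\ell,(H-E_\ell)P_K^+a_\ell\rangle .
$$
Then
$$
|P_\ell^+a_\ell|_\ell^2=\sum_{n=\ell+1}^K\Delta_{n\ell}\,a_{\ell n}^2+z_\ell . \tag{5}
$$

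### A.1 Two lemmas

The first lemma describes the response of one network to the errors below it.

**Lemma A.1 (One network).** *Let $0\le R\le1/C$. Suppose that $\mathcal M_k$ is $\epsilon_k$-accurate with $\epsilon_k\le R^2$, and that $q_\ell=[\varphi_\ell+a_\ell]$ with $|a_\ell|_\ell\le3R$ for all $\ell<k$. Define*
$$
g=\sum_{\ell<k}\frac{w_{k\ell}}{m_{k\ell}}\,a_{\ell k}\,\varphi_\ell,\qquad h_k^2=\frac\kappa4|g|_k^2=\sum_{\ell<k}\kappa A_{k\ell}\Delta_{k\ell}\,a_{\ell k}^2 ,
$$
*and let $F(a)=L_k([\varphi_k+a])-E_k$ for $a\perp\varphi_k$.*

*(i) If $R\le r\le1$ and $\|a\|_{\mathcal Q}\le r$, then for $v\perp\varphi_k$,*
$$
F(a)-F(0)=|a+g|_k^2-|g|_k^2+O(r^3),\qquad F'(a)v=2(a+g,v)_k+O(r^2)\|v\|_{\mathcal Q}.
$$

*(ii) Every minimizer of $L_k$ over $\mathcal M_k$ has the form $[\varphi_k+a_k]$, and with $\beta_k=\sqrt{\epsilon_k}+CR^{3/2}$,*
$$
|P_k^+a_k|_k\le h_k+\beta_k,\qquad |a_k|_k\le2h_k+\beta_k .
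$$

*Proof.* For unit $q$ we have $L_k(q)-E_k=|q|_k^2+\langle q,Vq\rangle$, where
$$
V=\sum_{\ell<k}w_{k\ell}\bigl(|q_\ell\rangle\langle q_\ell|-|\varphi_\ell\rangle\langle\varphi_\ell|\bigr).
$$
The hypotheses give $\|q_\ell-\varphi_\ell\|=O(R)$ and $\langle q_\ell,\varphi_k\rangle=a_{\ell k}+O(R^3)$. Hence
$$
\|V\|=O(R),\qquad \langle\varphi_k,V\varphi_k\rangle=O(R^2),\qquad \langle V\varphi_k,v\rangle=(g,v)_k+O(R^2)\|v\| . \tag{6}
$$
Moreover,
$$
F(a)=\frac{|a|_k^2+\langle\varphi_k,V\varphi_k\rangle+2\langle V\varphi_k,a\rangle+\langle a,Va\rangle}{1+\|a\|^2}.
$$
The numerator is $O(r^2)$ and the denominator is $1+O(r^2)$. Substituting (6) into this quotient and its derivative proves (i).

For (ii), write the accurate element of $\mathcal M_k$ as $[\varphi_k+b]$. Then $|b|_k\le\sqrt{\epsilon_k}+O(R^3)$ and $F(b)=O(R^2)$. Let $f$ be the component of a minimizer $q$ orthogonal to $\varphi_k$. By (6),
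$$
|f|_k^2-CR\|f\|-CR^2\le L_k(q)-E_k\le F(b).
$$
So $|f|_k=O(R)$, and $q=[\varphi_k+a]$ with $\|a\|_{\mathcal Q}=O(R)$. We now use (i) with $r=O(R)$, together with $P_k^+g=0$.

*Arbitrary classes.* The inequality $F(a)\le F(b)$ gives $|a+g|_k\le|b+g|_k+O(R^{3/2})\le|g|_k+\beta_k$. Since $|P_k^+a|_k\le|a+g|_k$ and $h_k=|g|_k$, both claims follow.

*Smooth classes.* Along the curve from $a$ toward $b$ we have $F'(a)a'(0)\ge0$. Since $F'(a)$ has norm $O(R)$, this gives $(a+g,a-b)_k\le CR^3$. Completing the square,
$$
\bigl|a-\tfrac12(b-g)\bigr|_k\le\tfrac12|b+g|_k+O(R^{3/2}).
$$
Therefore $|P_k^+a|_k\le\frac12|g|_k+|b|_k+O(R^{3/2})$ and $|a|_k\le|g|_k+|b|_k+O(R^{3/2})$. These are the claims, because now $h_k=\frac12|g|_k$. ∎

The second lemma identifies the subspace error with the energy that leaves the span of $\varphi_{1:K}$.

**Lemma A.2 (Subspace error).** *If $q_\ell=[\varphi_\ell+a_\ell]$ with $\|a_\ell\|\le R\le1/C$ for all $\ell\le K$, then $\mathcal D_K=(1+O(R))\sum_\ell z_\ell$.*

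*Proof.* Let $Z=\sum_\ell z_\ell$, so that $\|P_K^+a_\ell\|_{\mathcal Q}^2\le CZ$. The $K\times K$ matrix with entries $\langle\varphi_i,\varphi_\ell+a_\ell\rangle$ is $I+O(R)$. Applying its inverse gives a basis $\varphi_i+\xi_i$ of the span, where $\xi_i$ lies in the range of $P_K^+$ and
$$
\|\xi_i\|=O(R),\qquad \|\xi_i-P_K^+a_i\|_{\mathcal Q}=O(R\sqrt Z).
$$
In this basis the overlap matrix is $I+X$ and the energy matrix is $\operatorname{diag}(E)+Y$, with $X_{ij}=\langle\xi_i,\xi_j\rangle$ and $Y_{ij}=\langle\xi_i,H\xi_j\rangle$. We have $\|X\|\le C\min(R^2,Z)$ and $\|Y\|\le CZ$. Expanding $(I+X)^{-1}$ gives
$$
\mathcal D_K=\sum_i\langle\xi_i,(H-E_i)\xi_i\rangle+O(R^2Z)=(1+O(R))Z .\qquad∎
$$

### A.2 Proof of Theorem 1

Chains can be concatenated, and each $\kappa A_{k\ell}$ is at least one. So for $i\le k$,
$$
B_i\le\sqrt{\Gamma_{ik}}\,B_i\le B_k . \tag{7}
$$

*Upper bound.* We prove by induction on $k$ that $q_k=[\varphi_k+a_k]$ with $|a_k|_k\le3B_k$. Assume this below $k$. By (7), Lemma A.1 applies to each network $i\le k$ with $R=B_i$ and $\beta_i=\sqrt{\epsilon_i}+CB_i^{3/2}$.

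For $0\le i\le k$, define
$$
N_i^2=\sum_{\ell\le i}\Bigl(z_\ell+\sum_{n=i+1}^k\kappa A_{n\ell}\,\Gamma_{nk}\,\Delta_{n\ell}\,a_{\ell n}^2\Bigr).
$$
This collects errors of the first $i$ networks that point above level $i$, each weighted by the growth that it can still undergo. We have
$$
\begin{aligned}
N_i^2-N_{i-1}^2
&\overset{(a)}{=}z_i+\sum_{n=i+1}^k\kappa A_{ni}\Gamma_{nk}\Delta_{ni}a_{in}^2-\Gamma_{ik}h_i^2\\
&\overset{(b)}{\le}\Gamma_{ik}\bigl(|P_i^+a_i|_i^2-h_i^2\bigr)\\
&\overset{(c)}{\le}\Gamma_{ik}\bigl(2h_i\beta_i+\beta_i^2\bigr)\\
&\overset{(d)}{\le}2N_{i-1}\sqrt{\Gamma_{ik}}\,\beta_i+\Gamma_{ik}\beta_i^2 .
\end{aligned}
$$

- In (a), the terms of $N_{i-1}^2$ with $n=i$ sum to $\Gamma_{ik}h_i^2$.
- Step (b) uses (5), $\Gamma_{ik}\ge1$ and $\Gamma_{ik}\ge\kappa A_{ni}\Gamma_{nk}$.
- Step (c) is Lemma A.1(ii).
- Step (d) uses $\Gamma_{ik}h_i^2\le N_{i-1}^2$.

Thus $N_i\le N_{i-1}+\sqrt{\Gamma_{ik}}\,\beta_i$. Summing from $N_0=0$ and applying (7) to the remainders gives
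$$
N_{k-1}\le B_k-\sqrt{\epsilon_k}+CB_k^{3/2},\qquad N_k\le B_k+CB_k^{3/2}.
$$
Since $h_k\le N_{k-1}$, Lemma A.1(ii) yields $|a_k|_k\le2B_k+CB_k^{3/2}\le3B_k$, which closes the induction. Finally, $|q_k|_k\le|a_k|_k$, and for $k=K$ we have $N_K^2=\sum_\ell z_\ell$. Lemma A.2 now proves part (a) of the theorem.

*Lower bound for linear classes.* Fix a chain $j=k_0<\cdots<k_p=K$ and put $k_{p+1}=K+1$. Networks off the chain get the class $\{\varphi_k\}$. For a network $k$ on the chain, with predecessor $\ell$ and successor $n$, let
$$
d_-=\varphi_\ell/\sqrt{m_{k\ell}},\qquad d_+=\varphi_n/\sqrt{\Delta_{nk}},\qquad x_k=(a_k,d_+)_k .
$$
The vectors $d_\pm$ are orthonormal for $(\cdot,\cdot)_k$. The first network of the chain gets the class $\{[\varphi_j+\sqrt{\epsilon_j}\,d_+]\}$, so $x_j=\sqrt{\epsilon_j}$. Each later one gets the unit sphere of
$$
\operatorname{span}\{\varphi_k+\sqrt{\epsilon_k}\,d_-,\ \ d_+-d_-\}.
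$$
These classes are linear, compact and $\epsilon_k$-accurate. So fixed points exist, and the estimates above apply to them.

Among the lower networks, only the predecessor $\ell$ has a component along $\varphi_k$. Hence $g=2\sqrt{A_{k\ell}}\,x_\ell\,d_-$. For $a=\sqrt{\epsilon_k}\,d_-+s(d_+-d_-)$ we get
$$
|a+g|_k^2=2s_*^2+2(s-s_*)^2,\qquad s_*=\sqrt{A_{k\ell}}\,x_\ell+\tfrac12\sqrt{\epsilon_k}.
$$
Comparing the minimizer with $s=s_*$ through Lemma A.1(i) gives
$$
x_k=\sqrt{A_{k\ell}}\,x_\ell+\tfrac12\sqrt{\epsilon_k}+O(B_k^{3/2}).
$$
By (7), the remainders contribute $O(B_K^{3/2})$ to $x_K$ in total.

For part (b), take a chain that attains $\Gamma_{jK}$, which gives $x_K=B_K+O(B_K^{3/2})$. For part (c), take the chain $1,2,\ldots,K$, which gives $x_K\ge\frac12(K+1)\sqrt\epsilon-CB_K^{3/2}$. In both cases $z_K=x_K^2$, and Lemma A.2 gives the claim.

*Lower bound for arbitrary classes.* Take a chain that attains $\Gamma_{jK}$ for $\kappa=4$. Keep the classes above for its first network and for the networks off the chain, and define the others in order.

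At network $k$, let $\eta=C'B_k^{3/2}$. If $|g|_k\le\eta$, take $\mathcal M_k=\{\varphi_k\}$. Otherwise take
$$
\mathcal M_k=\{\varphi_k,[\varphi_k+a]\},\qquad a=-g+(|g|_k-\eta)\,d_+ .
$$
Lemma A.1(i) gives $F(a)-F(0)\le-\eta^2+CB_k^3$. This is negative once $C'^2>C$, so the second element is selected. In either case
$$
x_k\ge|g|_k-\eta=\sqrt{4A_{k\ell}}\,x_\ell-\eta .
$$
Hence $x_K\ge B_K-CB_K^{3/2}$ as before, and Lemma A.2 completes the proof. ∎

### A.3 Remarks

**The NestedLoRA weights.** Theorem 1 also holds for the weights (2), with $w_{k\ell}=-E_\ell$ in all formulas. Under the hypotheses of Lemma A.1, the overlaps of the lower networks are $O(R)$ and $e_\ell=E_\ell+O(R^2)$. Induction on (2) gives $|\lambda_\ell|\le2\Lambda$, and then $\lambda_\ell=-E_\ell+O(R^2)$. Using $\lambda_\ell$ in $L_k$ changes $V$ by $O(R^2)$, which preserves (6).

**Lower bounds with degenerate levels.** The constructions apply to any chain of strictly increasing energies, with $\varphi_{K+1}$ chosen at a higher energy still. The networks off the chain are exact and orthogonal to every class on it. It therefore suffices to apply the theorem to the compression of $H$ to the span of $\varphi_{k_0},\ldots,\varphi_{k_{p+1}}$.

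**Upper bounds with degenerate levels.** Suppose that distinct levels are separated by $\gamma$ and that the first $K$ states end at a gap. Suppose also that, for every unit $\varphi$ in the eigenspace of $E_k$, the class $\mathcal M_k$ contains some $[\varphi+b]$ with $b\perp\varphi$ and $\Lambda\|b\|_{\mathcal Q}^2\le\epsilon_k$. For $\kappa=1$, assume smoothness at each such $\varphi$. Then part (a) holds with $A_{k\ell}=1$ for pairs in the same level.

To see this, choose the eigenbasis successively. Let $W_k$ be the part of the eigenspace of $E_k$ orthogonal to $\varphi_{1:k-1}$, and take $\varphi_k\in W_k$ parallel to the projection of $q_k$ onto $W_k$. The error of $q_k$ then lies in $W_k^\perp$, where $|\cdot|_k$ is still equivalent to $\|\cdot\|_{\mathcal Q}$, and the size of $b$ is controlled by assumption. Also $a_{\ell k}=0$ for $\ell<k$ in the same level. The rest of the proof is unchanged.

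## Appendix B: Proof of Theorem 2

Let $\mathcal V_k=\operatorname{span}q_{1:k}$, with subspace error $\mathcal D_k$. We construct the vectors so that $\mathcal V_{k-1}$ is a hyperplane in $\operatorname{span}\varphi_{1:k}$ whose unit normal $n$ has $\nu=\langle n,\varphi_k\rangle\ne0$. Taking the trace of $H$ over $\operatorname{span}\varphi_{1:k}$ shows that
$$
\mathcal D_{k-1}=E_k-\langle n,Hn\rangle . \tag{8}
$$
Start with $q_1=\cos\theta\,\varphi_1+\sin\theta\,\varphi_2$, where $\Delta_{21}\sin^2\theta=\epsilon$. Then $\mathcal D_1=\epsilon$ and $\nu=\cos\theta\ne0$.

Given $\mathcal V_{k-1}$ and an angle $0<\theta<\pi$, put $\Delta=\Delta_{k+1,k}$ and
$$
q_k=(\varphi_k-\nu n)-\nu\,(\cos\theta\,n+\sin\theta\,\varphi_{k+1}).
$$
The first term is the projection of $\varphi_k$ onto $\mathcal V_{k-1}$, of squared norm $1-\nu^2$. The second is orthogonal to $\mathcal V_{k-1}$ and has squared norm $\nu^2$. So $q_k$ is a unit vector with the same overlaps as $\varphi_k$.

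Since $(H-E_k)\varphi_k=0$, (8) gives
$$
\langle q_k,Hq_k\rangle-E_k=\nu^2(1+\cos\theta)^2\bigl(\Delta\tan^2(\theta/2)-\mathcal D_{k-1}\bigr).
$$
This is negative for $\theta<\theta_*$, where $\tan^2(\theta_*/2)=\mathcal D_{k-1}/\Delta$.

The normal of $\mathcal V_k$ in $\operatorname{span}\varphi_{1:k+1}$ is $\cos\theta\,\varphi_{k+1}-\sin\theta\,n$. So the construction continues if $\theta\ne\pi/2$, and (8) at the next level gives $\mathcal D_k=(\Delta+\mathcal D_{k-1})\sin^2\theta$. At $\theta=\theta_*$ this reads
$$
\frac1{\mathcal D_k}=\frac1{4\mathcal D_{k-1}}+\frac1{4\Delta}.
$$
For any $\eta>0$ we may thus choose $\theta<\theta_*$ with $\theta\ne\pi/2$ and $1/\mathcal D_k\le1/(4\mathcal D_{k-1})+1/(4\gamma)+\eta$. Iterating gives
$$
\frac1{\mathcal D_K}\le\frac{1}{4^{K-1}\epsilon}+\frac{1-4^{1-K}}{3\gamma}+\frac43\eta ,
$$
and a sufficiently small $\eta$ proves the theorem. ∎

## Appendix C: Proof of Theorem 3

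Constants now depend on the data listed in the theorem, and $\epsilon$ is small. Put $t_k=\epsilon^{\frac13(3/4)^{k-1}}$. For a unit vector $q$, define
$$
y_k(q)^2=\sum_{\ell<k}\langle\varphi_\ell,q\rangle^2,\qquad U_k(q)=\langle P_k^+q,(H-E_k)P_k^+q\rangle .
$$

### C.1 Upper bound

We prove by induction that
$$
y_k(q_k)\le Ct_k,\qquad U_k(q_k)\le Ct_k^3 . \tag{9}
$$
This gives $|e_k-E_k|\le Ct_k^2$ and, by Lemma A.2, $\mathcal D_K\le Ct_K^3$, which is part (a). For $k=1$, minimality gives $U_1(q_1)\le\epsilon=t_1^3$.

Let $k\ge2$, $t=t_{k-1}$ and $\tau=t_k=t^{3/4}$. For $\ell<k$, with suitable signs, the induction hypothesis gives
$$
q_\ell=\varphi_\ell+O(t),\qquad \|P_{k-1}^+q_\ell\|=O(t^{3/2}),\qquad e_\ell=E_\ell+O(t^2).
$$
Hence $\lambda_\ell=-E_\ell+O(t^2)$ and $u_\ell=1+O(t^2)$.

For $q\in\mathcal M_k$, write $y=y_k(q)$, $U=U_k(q)$ and $\alpha_\ell=\langle\varphi_\ell,q\rangle$. Then $\langle q,Hq\rangle-E_k=U-\sum_\ell\Delta_{k\ell}\alpha_\ell^2$ and $\langle q_\ell,q\rangle=\alpha_\ell+O(ty+t^{3/2})$. Therefore
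$$
\langle q_\ell,q\rangle^2=\alpha_\ell^2+O(\delta),\qquad \delta=ty^2+t^{3/2}y+t^3 . \tag{10}
$$

*The margin from below.* Let $\mu(q)$ be the value of $E_{\mathrm{ref},k}-E_k$ that (4) assigns when network $k$ equals $q$. By (2) and (10),
$$
\mu(q)=U+|E_k|\,y^2+c\,\sigma(q)+O(\delta). \tag{11}
$$
The spectral measure of $q$ has mass $y^2$ at or below $E_k-\gamma$, and the rest of its mass at or above $E_k$. So $\sigma(q)\ge\gamma y\sqrt{1-y^2}$, and $|E_k|y^2+c\,\sigma(q)$ is at least a constant times $y$ for all $y\in[0,1]$. Since $\delta\le2ty+t^3$, there is a $c_0>0$ such that
$$
\mu(q)\ge c_0y-Ct^3 . \tag{12}
$$

For any margin $m=E_{\mathrm{ref},k}-E_k\ge-Ct^3$, we have
$$
\lambda_\ell+E_{\mathrm{ref},k}u_\ell=\Delta_{k\ell}+m+O\bigl((1+|m|)t^2\bigr)>w_0 ,
$$
so the floor in (4) is inactive.

*The margin from above.* Now take $m=\mu(q_k)$. The accurate element of $\mathcal M_k$ has energy at most $E_k+\epsilon$ and overlaps $O(t^{3/2})$. Minimality gives
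$$
e_k-E_k\le L_k(q_k)-E_k\le C(1+|m|)\,t^3 . \tag{13}
$$
Since $\sigma\le\bar\sigma$, we also have $m\le e_k-E_k+C$. Together these give $m\le C$.

*The recursion.* For every bounded margin $m\ge-Ct^3$ and every $q\in\mathcal M_k$, (10) gives
$$
L_k(q)-E_k=U+my^2+O(\delta). \tag{14}
$$
Combine (12), (13) and (14) at $q=q_k$, and use $t\le\tau$ and $t^{3/2}=\tau^2$. This yields
$$
U+c_0y^3\le C\delta\le C\,(\tau y^2+\tau^2y+\tau^3).
$$
It follows that $y\le C\tau$ and then $U\le C\tau^3$, which proves (9).

### C.2 Lower bound

Let $\mathcal M_1=\{[\varphi_1+c_1\sqrt\epsilon\,\varphi_2]\}$, where the constant $c_1>0$ is small enough for the accuracy hypothesis. For $k\ge2$, let $\mathcal M_k$ be the unit sphere of
$$
\operatorname{span}\{\varphi_k,v_k\},\qquad v_k=[\varphi_{k-1}+\sqrt{t_k}\,\varphi_{k+1}].
$$
All classes lie in $\operatorname{span}\varphi_{1:K+1}$, so $\sigma$ is bounded independently of $\epsilon$.

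The weights of network $k$ depend only on $q_{1:k}$. We show by induction that every self-consistent $q_{1:k-1}$ extends to a self-consistent $q_{1:k}$, and that every extension has
$$
|\langle q_k,\varphi_{k+1}\rangle|\asymp t_k^{3/2}, \tag{15}
$$
where $\asymp$ denotes equality up to constant factors. For $k=1$ this holds by definition.

Let $k\ge2$, with $t$ and $\tau$ as before. For a bounded margin $m\ge-Ct^3$, let $G$ be the matrix of the form $L_k-E_k$ in the orthonormal basis $(\varphi_k,v_k)$. By (14),
$$
G_{11}=O(t^3),\qquad G_{22}=m+O(\tau).
$$
Among the lower networks, only $q_{k-1}$ has a component along $\varphi_k$. So (15) at level $k-1$ gives
$$
|G_{12}|=w_{k,k-1}\,|\langle q_{k-1},\varphi_k\rangle\langle q_{k-1},v_k\rangle|\asymp t^{3/2}=\tau^2 .
$$
In particular, $G$ has distinct eigenvalues. Its minimizer $q(m)=\cos\theta\,\varphi_k+\sin\theta\,v_k$ is therefore unique up to sign and depends continuously on $m$. It satisfies $2G_{12}\cos2\theta+(G_{22}-G_{11})\sin2\theta=0$. Consequently,
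$$
m=O(\tau)\quad\Longrightarrow\quad|\sin\theta|\ge\tau/C . \tag{16}
$$

*Existence.* By (16) and (12), $\mu(q(0))\ge\tau/C-Ct^3>0$. On $\mathcal M_k$, the function $\mu$ is strictly less than some constant $M$, so $\mu(q(M))<M$. The intermediate value theorem gives an $m\in(0,M)$ with $\mu(q(m))=m$, and this $q(m)$ is self-consistent.

*Size of the error.* For any self-consistent $q_k$, (9) gives $|\sin\theta|\le C\tau$. Then $\sigma(q_k)\le\|(H-E_k)q_k\|\le C\tau$, and (11) gives $m=O(\tau)$. By (16), $|\sin\theta|\asymp\tau$. Hence
$$
|\langle q_k,\varphi_{k+1}\rangle|\asymp\tau^{3/2},\qquad e_k-E_k=\sin^2\theta\,\bigl(-\Delta_{k,k-1}+O(\tau)\bigr)\le-\tau^2/C .
$$
This proves (15) and the stated bound on $e_k$. Finally, (15) at $k=K$ gives $z_K\ge t_K^3/C$, and Lemma A.2 yields $\mathcal D_K\ge\epsilon^{(3/4)^{K-1}}/C$. ∎
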